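# The Stable Capacity of Orbit Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many data points blockwise orbit interpolation can fit stably. Given any $N\le(1-\varepsilon)Kd$ unit vectors in $\mathbb R^d$, with $Kd$ large, we find one wrapped weighted shift with bounded powers, a partition into $K$ blocks, and orbit depths for which every block has least singular value bounded below in terms of $\varepsilon$ alone. The bound has the optimal order $\varepsilon$ when the data have effective rank at least three, and it loses at most a factor $\log^{5/4}(1/\varepsilon)$ otherwise. As the effective rank tends to infinity, weights $\pm1$ achieve the Marchenko–Pastur value $1-\sqrt{N/(Kd)}$. On random data, no choice of weights, partition and depths does better. The proofs combine a selection principle that requires no Bessel bound with a separate placement of exceptional vectors.

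## 1. Introduction

An exact interpolant is useful only if its norm is moderate. In the orbit framework of Puig [13], the inputs are divided into blocks, each input is moved by a power of one wrapped weighted shift, and a linear readout is fitted on each block. Puig proves that linear independence of the moved inputs is generic whenever it is possible. He bounds the readout in terms of the least singular value of their matrix, but does not estimate that singular value. We ask how large it can be made for arbitrary inputs when the blocks are nearly full.

The freedom available is small. A single operator with $d$ weights must serve all inputs, and each input has only $d$ orbit positions in each block. The inputs may be sparse, clustered or identical, and none may be discarded.

Our main contribution is that a dimension-free bound nevertheless holds at every load $\alpha=N/(Kd)<1$. After normalizing by the growth of the shift, the attainable least singular value is:

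- at least $c(1-\alpha)$ for all data of effective rank at least three, and the same up to a logarithmic factor for all data (Theorem 3.6);
- at least $1-\sqrt\alpha-o(1)$ when the effective rank tends to infinity, however slowly (Theorem 3.7);
- equal to $1-\sqrt\alpha+o(1)$ for random data (Theorem 3.8).

Thus, among datasets of large effective rank, random ones are asymptotically the hardest to interpolate. The results are existence theorems, and we claim no efficient algorithm.

Section 2 discusses earlier work. Section 3 gives the statements with proof sketches, and Appendix A gives the full proofs.

## 2. Relation to prior work

Our problem is a constrained form of restricted invertibility. Bourgain and Tzafriri [3], Spielman and Srivastava [15], and Marcus, Spielman and Srivastava [10] select a well-invertible subfamily from a large family of vectors. The expression $1-\sqrt\alpha$ appears in [15, 10], and [10] notes that Gaussian large deviations show its sharpness in that setting. These theorems do not control which vectors are selected, whereas we need exactly one from every orbit.

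Selections with one vector from each group are obtained by Bownik and Londner [5] and Bownik [4] under a Bessel bound. The closest recent result, by Chen and Liu [6], gives an explicit lower bound when the group covariances sum to the identity. The orbit families used here have no dimension-free Bessel bound, and their selections can necessarily have norm of order $\sqrt{\log d}$ (Example 3.2). We therefore prove a selection theorem under a resolvent condition instead. Its proof uses the interlacing families and the multivariate barrier method of [9, 10]. The condition is modeled on the formulas for the spectral edges of free operators [8, 12].

Three further ideas are borrowed. Spreading a Fourier transform by random signs is familiar from fast dimension reduction [1]. Our placement of exceptional inputs uses a scalar version of the moving barrier in [2]. The sumset argument in Lemma A.1 follows an idea of Halász [7].

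## 3. A Capacity Theory for Orbit Interpolation

**Standing notation.** The anchors $X=(x_1,\dots,x_N)$ are unit vectors in $\mathbb R^d$, with repetitions allowed and coordinates indexed by $\mathbb Z_d$. For a number of blocks $K$, put
$$
M=Kd,\qquad \alpha=\frac NM\le1,\qquad \Sigma=\frac1N\sum_i x_ix_i^\top,\qquad r(X)=\frac1{\operatorname{tr}\Sigma^2}\in[1,d].
$$
We call $\alpha$ the load and $r(X)$ the effective rank. Unmarked matrix norms are operator norms, and $\sigma_{\min}(Z)=\min_{\|a\|=1}\|Za\|$. The letters $c,C$ denote positive absolute constants. Integrals are taken against the uniform probability measure $\mu$ on $\mathbb Z_d$, and $\mathrm e(n)=\exp(2\pi\mathrm i n/d)$.

### 3.1. From independence to a margin

A wrapped weighted shift is given by $We_n=w_ne_{n-1}$ with all $w_n\ne0$. A *configuration* consists of such a shift, a partition of the anchors into at most $K$ nonempty blocks, and depths $L_i\in\{0,\dots,d-1\}$. Let $Z_k$ have columns $W^{L_i}x_i$ for $i$ in block $k$. If these columns are independent, then $J_k=Y_kZ_k^\dagger$ interpolates any target matrix $Y_k$.

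**Definition 3.1 (Interpolation margin).** The margin of a configuration is
$$
\frac{\min_k\sigma_{\min}(Z_k)}{\kappa(W)},\qquad\text{where }\kappa(W)=\max_{0\le m<d}\|W^m\|.
$$
Its supremum over all configurations is denoted by $\sigma_K(X)$.

The denominator removes the artificial gain from enlarging the weights. A configuration of margin $\sigma$ satisfies $\|J_kW^m\|\le\|Y_k\|/\sigma$ for all targets and all $0\le m<d$. This controls both the sensitivity to input noise and the size of every atom $J_kW^mx_i$ of the orbit dictionary in [13].

**Fourier profiles.** Let $Se_n=e_{n-1}$. For an invertible matrix $\Delta=\operatorname{diag}(\delta_n)$, set
$$
W=\Delta^{-1}S\Delta,\qquad u_i=\frac{\Delta x_i}{\|\Delta x_i\|},\qquad b_i(\xi)=\Big|\sum_n u_{i,n}\mathrm e(n\xi)\Big|^2,\qquad Q_i=\int b_i^2. \tag{3.1}
$$
Then $W$ is a wrapped weighted shift, $\int b_i=1$, and $Q_i\ge1$.

For almost every $\Delta$, all the $b_i$ are positive, so every orbit spans $\mathbb R^d$. Independent representatives can then be chosen greedily in any block of size at most $d$. Hence the feasibility hypothesis in the genericity theorem of [13] always holds for nonzero inputs, and the remaining question is quantitative.

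A *position* is a pair $p=(k,m)\in[K]\times\mathbb Z_d$, recording a block and a depth. Put $z_i(p)=e_k\otimes S^mu_i\in\mathbb R^M$. Suppose that positions $p_i$ have been chosen with
$$
\sigma_{\min}[z_1(p_1)\ \cdots\ z_N(p_N)]=\sigma. \tag{3.2}
$$
We have $W^mx_i=\|\Delta x_i\|\Delta^{-1}S^mu_i$. Thus the resulting configuration has margin $\sigma$ if all $\delta_n=\pm1$. If $1\le|\delta_n|\le2$, it has margin at least $\sigma/4$, and $\|W^m\|\le2$ for every integer $m$.

**Example 3.2 (No dimension-free upper bound).** Let $K=1$ and $d=4^{n+1}$, and let every anchor equal $n^{-1/2}\sum_{a=1}^n e_{4^a}$. Take any $\Delta$ with diagonal entries of modulus in $[1,2]$. Choosing the base-four digits of $\xi$ successively, we can arrange that
$$
\operatorname{sign}(\delta_{4^a})\operatorname{Re}\mathrm e(4^a\xi)\ge2^{-1/2}\qquad(1\le a\le n).
$$
Then $b_i(\xi)\ge n/8$. Testing against this frequency gives $\|Z_1\|^2\ge\alpha n/32$ for every choice of depths.

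### 3.2. Selection without a Bessel bound

**Theorem 3.3 (Resolvent selection principle).** *Let $v_1,\dots,v_N$ be independent, finitely supported random vectors in $\mathbb R^M$, where $N\le M$, and let $A_i=\mathbb E v_iv_i^\top$. Let $t,\lambda_1,\dots,\lambda_N>0$ and $B=I+\sum_i\lambda_iA_i$. If*
$$
\operatorname{tr}(A_iB^{-1})\ge t+\lambda_i^{-1}+\|A_i\|\qquad\text{for every }i,
$$
*then $\sigma_{\min}[v_1\ \cdots\ v_N]^2>t$ with positive probability.*

*Proof sketch.* The expected characteristic polynomial of the Gram matrix is obtained from $\det(I+\sum_i y_iA_i)$ by eliminating one variable at a time. Under the hypothesis, no elimination decreases a remaining logarithmic derivative at $\lambda$. This excludes roots in $[0,t]$. See Subsection A.1. ∎

If $v_i=z_i(p)$ with $p$ uniform, all the $A_i$ are diagonal in the Fourier basis. The eigenvalues of $A_i$ are $b_i(\xi)/M$, each repeated $K$ times, so $\|A_i\|_F^2=Q_i/M$. For a set $G$ of anchors and weights $(\lambda_i)_{i\in G}$, define
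$$
\nu=\Big(1+\frac1M\sum_{j\in G}\lambda_jb_j\Big)^{-1},\qquad q_i=\int b_i\nu,\qquad \Lambda=\frac1M\sum_{j\in G}\lambda_j. \tag{3.3}
$$
With $B=I+\sum_{j\in G}\lambda_jA_j$, we have $z_i(p)^\top B^{-1}z_i(p)=q_i$ at every position $p$.

### 3.3. Placing the exceptional anchors

A few anchors may concentrate on frequencies where $\nu$ is very small, and uniform positions then fail to satisfy Theorem 3.3. To handle them, let $f_{ij}=f_{ji}$ be the least size of a set $F\subseteq\mathbb Z_d$ such that
$$
\sum_{m\notin F}\langle u_i,S^mu_j\rangle^2\le2.
$$
Put $h_i=Q_i+N^{-1}\sum_jf_{ij}^2\ge1$.

**Lemma 3.4 (Few large correlations).** *There is an absolute constant $H\ge1$ with the following property. If the signs of the $\delta_n$ are independent, uniform, and independent of the moduli, then with probability at least $0.99$,*
$$
\frac1N\sum_i h_i^{30}\le H. \tag{3.4}
$$

**Proposition 3.5 (Absorption of exceptional anchors).** *Assume (3.4), and let $1/M\le\beta\le1$. Suppose that $G$ omits at most $\beta M$ anchors and that positive weights $(\lambda_i)_{i\in G}$ satisfy*
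$$
q_i\ge t+\lambda_i^{-1}\quad(i\in G),\qquad 0<t\le(1+2\Lambda)^{-1}.
$$
*Then all $N$ anchors have positions satisfying (3.2) with $\sigma^2\ge t-C\beta^{1/12}$.*

*Proof sketch.* Give each exceptional anchor a short list of weakly correlated positions. Remove from the other anchors the few positions that correlate strongly with these lists. Theorem 3.3 applies to the modified distributions. The lemma and the proposition are proved in Subsection A.2. ∎

### 3.4. The margin at a prescribed load

**Theorem 3.6 (Stable interpolation up to full load).** *Let $0<\varepsilon\le1/2$, $N\le(1-\varepsilon)Kd$ and $Kd\ge C\varepsilon^{-30}$. For all unit anchors,*
$$
\sigma_K(X)\ge
\begin{cases}
c\,\varepsilon,& r(X)\ge3,\\[2pt]
c\,\varepsilon\,\log^{-5/4}(1/\varepsilon),& r(X)<3.
\end{cases}
$$
*These bounds are achieved by a shift with $\|W^m\|\le2$ for all $m\in\mathbb Z$.*

*Proof sketch.* Choose $\Delta$ at random. A fixed-point argument gives weights $\lambda_i$ slightly larger than $1/q_i$, and the unused capacity forces $\int\nu\ge\varepsilon/2$. Anticoncentration of the profiles then bounds $\Lambda$ by a multiple of $1/\varepsilon$, with a logarithmic loss when $r(X)<3$. Proposition 3.5 applies with $t$ of order $\varepsilon/(1+\Lambda)$. See Subsections A.3 and A.4. ∎

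**Theorem 3.7 (Signs achieve the Marchenko–Pastur edge).** *For all unit anchors with $N\le Kd$, some configuration with weights $w_n=\pm1$ satisfies*
$$
\min_k\sigma_{\min}(Z_k)^2\ge(1-\sqrt\alpha)^2-C\,r(X)^{-1/12}.
$$

*Proof sketch.* Random signs make the average profile nearly constant. Equal weights $\lambda_i$ then work for all but a small fraction of the anchors. See Subsection A.5. ∎

**Theorem 3.8 (Optimality over all configurations).** *Let the anchors be independent and uniform on the unit sphere. If $d\to\infty$, $\log K=o(d)$ and $N/(Kd)\to\alpha\in(0,1)$, then*
$$
\sigma_K(X)\longrightarrow1-\sqrt\alpha\qquad\text{in probability}.
$$

*Proof sketch.* A fixed block exceeds this value by a fixed amount with probability exponentially small in $d^2$. After rounding the powers of $W$, only $e^{o(d^2)}$ blocks need to be considered. See Subsection A.6. ∎

**Remark 3.9 (Sharpness and vanishing cycles).** Since $1-\sqrt{1-\varepsilon}\le\varepsilon$, the first bound in Theorem 3.6 has the optimal order, and the second has the optimal exponent. We do not know whether the logarithm is necessary.

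The shifts (3.1) have cycle product $\prod_nw_n=1$. Replacing $W$ by $2^{-1/d}W$ gives the cycle product $1/2$ used in [13] and reduces the margin by a factor of at most two.

## References

1. N. Ailon and B. Chazelle, *The fast Johnson–Lindenstrauss transform and approximate nearest neighbors*, SIAM J. Comput. 39 (2009).
2. J. Batson, D. A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012).
3. J. Bourgain and L. Tzafriri, *Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis*, Israel J. Math. 57 (1987).
4. M. Bownik, *Selector form of Weaver's conjecture and frame sparsification*, arXiv:2405.18235.
5. M. Bownik and I. Londner, *On syndetic Riesz sequences*, Israel J. Math. 233 (2019).
6. X. Chen and B. Liu, *Explicit bounds for restricted invertibility with prescribed group cardinalities*, arXiv:2610.15583.
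7. G. Halász, *Estimates for the concentration function of combinatorial number theory and probability*, Period. Math. Hungar. 8 (1977).
8. F. Lehner, *Computing norms of free operators with matrix coefficients*, Amer. J. Math. 121 (1999).
9. A. W. Marcus, D. A. Spielman and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math. 182 (2015).
10. A. W. Marcus, D. A. Spielman and N. Srivastava, *Interlacing families III: Sharper restricted invertibility estimates*, Israel J. Math. 247 (2022).
11. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
12. E. Parmaksiz and R. van Handel, *Computing extreme singular values of free operators*, arXiv:2510.23987.
13. Y. Puig, *A constructive orbit-based theory of learnability*, arXiv:2610.41641.
14. M. Rudelson and R. Vershynin, *Small ball probabilities for linear images of high-dimensional distributions*, Int. Math. Res. Not. (2015).
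15. D. A. Spielman and N. Srivastava, *An elementary proof of the restricted invertibility theorem*, Israel J. Math. 190 (2012).

## Appendix A. Proofs

### A.1. The selection principle

A real polynomial is *real stable* if it has no zero with all variables in the open upper half-plane. The polynomial $\det(I+\sum_i y_iA_i)$ is real stable. Real specializations and the operators $\partial_i-\tau$, for $\tau\ge0$, preserve real stability or give zero; see [9].

For real stable $p$, the function $\partial_jp/p$ has nonpositive imaginary part when all variables lie in the upper half-plane. Fix all variables but one at real values, so that $p$ restricts to a nonzero polynomial $f$. By continuity, $\partial_jp/p$ restricts to a real rational function with the same property. It therefore has the form
$$
g(z)=a-bz+\sum_\zeta\frac{c_\zeta}{z-\zeta},\qquad b,c_\zeta\ge0, \tag{A.1}
$$
where $\zeta$ runs over the roots of $f$, all of which are real. In particular, every first partial derivative of $\partial_jp/p$ is nonpositive at real points where $p\ne0$.

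We also use the following consequence of [9, Theorem 4.5] and [10, Theorem 2.7]. If $V$ has independent, finitely supported columns, then $\mathbb E\det(\tau I-VV^\top)$ is real-rooted. For each $j$, with positive probability the $j$th largest eigenvalue of $VV^\top$ is at least the $j$th largest root.

**Proof of Theorem 3.3.** Fix $\tau\in[0,t]$ and define
$$
p_0(y)=\det\Big(I+\sum_jy_jA_j\Big),\qquad p_i=(\partial_i-\tau)p_{i-1}\big|_{y_i=0}.
$$
Let $\lambda^{(i)}=(0,\dots,0,\lambda_{i+1},\dots,\lambda_N)$. This point belongs to the convex set
$$
\mathcal R_i=\Big\{y\in\mathbb R^N: y_1=\dots=y_i=0,\ \ y_j\le\lambda_j\text{ for all }j,\ \ I+\sum_jy_jA_j\succ0\Big\}.
$$
We prove by induction that
$$
p_i>0\text{ on }\mathcal R_i,\qquad \partial_j\log p_i(\lambda^{(i)})\ge\operatorname{tr}(A_jB^{-1})\quad(j>i). \tag{A.2}
$$
The case $i=0$ is immediate.

Assume (A.2) for $i-1$. Write $p=p_{i-1}$, $\Phi=\partial_ip/p$ and $m=\lambda_i^{-1}+\|A_i\|$. For $y\in\mathcal R_i$, the segment from $y$ to $\lambda^{(i-1)}$ lies in $\mathcal R_{i-1}$ and is nondecreasing in each coordinate. Hence
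$$
\Phi(y)-\tau\ge\Phi(\lambda^{(i-1)})-\tau\ge m.
$$
It follows that $p_i(y)=p(y)(\Phi(y)-\tau)>0$.

Now fix $j>i$ and let $g(z)=(\partial_jp/p)(\lambda^{(i)}+ze_i)$. The point $\lambda^{(i)}+ze_i$ lies in $\mathcal R_{i-1}$ whenever $-1/\|A_i\|<z\le\lambda_i$. Thus every root $\zeta$ in (A.1) lies outside this interval and satisfies $0<\lambda_i^{-1}-\zeta^{-1}\le m$. Consequently
$$
g(0)-g(\lambda_i)=b\lambda_i+\sum_\zeta\frac{c_\zeta}{\zeta^2}\,\frac1{\lambda_i^{-1}-\zeta^{-1}}\ge-\frac{g'(0)}m.
$$
Since $\partial_j\Phi(\lambda^{(i)})=g'(0)\le0$, we obtain
$$
\partial_j\log p_i(\lambda^{(i)})=g(0)+\frac{g'(0)}{\Phi(\lambda^{(i)})-\tau}\ge g(\lambda_i)=\partial_j\log p(\lambda^{(i-1)}).
$$
This proves (A.2).

Let $V=[v_1\ \cdots\ v_N]$. The coefficient of $\prod_{i\in T}y_i$ in $p_0$ is multilinear in $(A_i)_{i\in T}$, so it equals $\mathbb E\det(V_T^\top V_T)$. Therefore
$$
\mathbb E\det(V^\top V-\tau I)=p_N>0\qquad(0\le\tau\le t).
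$$
The left side is also positive for $\tau<0$. Hence the $N$th largest root of $\mathbb E\det(\tau I-VV^\top)$ exceeds $t$, and the interlacing statement completes the proof. ∎

### A.2. Correlations and exceptional anchors

**Proof of Lemma 3.4.** Fix $i,j$, possibly equal, and condition on the moduli. There are fixed unit vectors $a,b$ and independent signs $s_n$ such that
$$
\langle u_i,S^mu_j\rangle=\sum_n a_nb_{n+m}s_ns_{n+m}.
$$
Put $v_m=\sum_na_n^2b_{n+m}^2$, so that $\sum_mv_m=1$. For $\theta>0$, the set $\mathcal L=\{m:2m\ne0,\ v_m\le\theta\}$ omits at most $2+1/\theta$ elements of $\mathbb Z_d$. Expanding the squares gives
$$
\sum_{m\in\mathcal L}\langle u_i,S^mu_j\rangle^2\le1+T,
$$
where
$$
T=\sum_{m\in\mathcal L}\sum_{n\ne n'}a_nb_{n+m}a_{n'}b_{n'+m}\,s_ns_{n+m}s_{n'}s_{n'+m}.
$$
Because $2m\ne0$, each monomial reduces to degree two or four. A monomial of degree four arises from at most $24$ triples $(m,n,n')$. One of degree two requires $n'=n\pm m$ and arises from at most $8$ triples. Thus
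$$
\mathbb ET^2\le24\sum_{m\in\mathcal L}v_m^2\le24\theta.
$$
For polynomials of degree at most four in independent signs, hypercontractivity gives $\|T\|_q\le(q-1)^2\|T\|_2$ for $q\ge2$ [11, Theorem 9.21]. Hence
$$
\mathbb P(f_{ij}>2+1/\theta)\le\mathbb P(T>1)\le(q-1)^{2q}(24\theta)^{q/2}.
$$
Each fixed moment of $f_{ij}$ is therefore bounded by an absolute constant. By Parseval's identity, $Q_i=\sum_m\langle u_i,S^mu_i\rangle^2\le f_{ii}+2$. Thus $\mathbb Eh_i^{30}\le C$, and Markov's inequality gives (3.4). ∎

**Proof of Proposition 3.5.** Set
$$
\gamma=\beta^{1/12},\qquad \ell=\lceil2\gamma^{-2}\rceil,\qquad \omega=\ell\sqrt{1+H}\,\beta^{1/4}.
$$
Then $\gamma\le\omega\le C\gamma$. We prove that $\sigma^2\ge t-6\omega$ is attainable. We may assume $6\omega<t\le1$.

*Step 1: Blocked positions.* Let $R$ consist of the anchors outside $G$ and those with $h_i>\beta^{-1/2}$. By (3.4), $|R|\le(1+H)\beta M$. Order $R$ by decreasing $h_i$. In this order, we shall place $\ell$ copies of each member of $R$. The total number of copies is
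$$
n=\ell|R|\le\tfrac12\omega^2\beta^{1/2}M\le M/72. \tag{A.3}
$$
If $R$ is empty, pass directly to Step 3.

Suppose that a copy of anchor $i$ has been placed, giving a vector $z_a$. For each anchor $j$, declare $f_{ij}$ positions *blocked for $j$*, chosen so that
$$
\sum_{p\text{ unblocked for }j}\langle z_a,z_j(p)\rangle^2\le2. \tag{A.4}
$$
The copies of the first $k$ members of $R$ block at most $\ell\sqrt{kNh_j}$ positions for $j$, by Cauchy–Schwarz.

If $j$ is the $k$th member of $R$, then $h_j\le\sqrt{HN/k}$. While its copies are being placed, at most $\ell(HkN^3)^{1/4}\le\omega M$ positions are therefore blocked for it. If $j\notin R$, then $h_j\le\beta^{-1/2}$, so at most $\omega M$ positions are ever blocked for it.

*Step 2: Placing the copies.* We place them so that
$$
\sum_{a'=1}^n\langle z_a,z_{a'}\rangle^2\le2\qquad(1\le a\le n). \tag{A.5}
$$
Let $\theta=1/(2n)$. After $k$ copies have been placed, define
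$$
s_a=\frac12+k\theta-\sum_{a'\le k,\ a'\ne a}\langle z_a,z_{a'}\rangle^2\qquad(a\le k).
$$
We maintain $s_a>0$ and $\sum_{a\le k}1/s_a\le4k$.

If the next copy belongs to anchor $j$, write $c_a(p)=\langle z_a,z_j(p)\rangle^2$. We seek an unblocked position satisfying
$$
c_a(p)\le\frac{s_a+\theta}2\ \text{ for all }a,\qquad
\sum_a\frac{2c_a(p)-\theta}{(s_a+\theta)^2}\le0,\qquad
\sum_ac_a(p)\le\frac14.
$$
By (A.4) and Markov's inequality, these conditions exclude at most $16n$, $8n$ and $8n$ unblocked positions, respectively. Since $32n<(1-\omega)M$, a suitable position exists.

The first condition keeps the old slacks positive and gives
$$
\frac1{s_a+\theta-c_a(p)}\le\frac1{s_a+\theta}+\frac{2c_a(p)}{(s_a+\theta)^2}\le\frac1{s_a}+\frac{2c_a(p)-\theta}{(s_a+\theta)^2}.
$$
By the second condition, the sum of their reciprocals does not increase. By the third, the new slack is at least $1/4$. The invariant is preserved, and at $k=n$ it implies (A.5).

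*Step 3: Selection.* For $i\in R$, let $v_i$ be uniform on its $\ell$ placed copies, and put $\lambda_i'=1/\gamma$. For $j\notin R$, let $v_j=z_j(p)$ with $p$ uniform on its unblocked positions, and put $\lambda_j'=(1-\omega)\lambda_j$. Take these vectors independently, and denote their second-moment matrices by $A_i'$.

Retain $A_j$ and $B$ from (3.3). For $j\notin R$ we have $(1-\omega)A_j'\preceq A_j$. Hence
$$
B':=I+\sum_i\lambda_i'A_i'\preceq B+T,\qquad T=\frac1{\gamma\ell}\sum_az_az_a^\top.
$$

Consider $i\in R$. By (A.4) and (A.5), $z_a^\top B'z_a\le1+2\Lambda+\gamma$ for every copy $a$. For unit $z$ we have $z^\top B'^{-1}z\ge(z^\top B'z)^{-1}$, so $\operatorname{tr}(A_i'B'^{-1})\ge t-\gamma$. Also $\|A_i'\|\le\|A_i'\|_F\le\sqrt{2/\ell}\le\gamma$ and $1/\lambda_i'=\gamma$.

Consider $j\notin R$. The matrix $E=B^{-1}-(B+T)^{-1}$ satisfies $0\preceq E\preceq I$ and has rank at most $n$. Since $\operatorname{tr}(A_j'B^{-1})=q_j$, (A.3) gives
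$$
\operatorname{tr}(A_j'B'^{-1})\ge q_j-2\operatorname{tr}(A_jE)\ge q_j-2\sqrt{nQ_j/M}\ge q_j-2\omega.
$$
Moreover, $\|A_j'\|\le2\sqrt{Q_j/M}\le2\beta^{1/4}\le2\omega$. Since $1/\lambda_j\le q_j\le1$, we also have $1/\lambda_j'\le1/\lambda_j+2\omega$.

In both cases, the hypothesis of Theorem 3.3 holds with $t-6\omega$ in place of $t$. ∎

### A.3. Small values of the Fourier profiles

In this subsection and the next, the $\delta_n$ are independent and uniform on $[-2,-1]\cup[1,2]$. By [14, Theorem 1.1], the orthogonal projection of $\delta=(\delta_n)$ onto any $k$-dimensional subspace has density at most $C^k$. Write
$$
g_i(\xi)=\sum_n\delta_nx_{i,n}\mathrm e(n\xi),\qquad\text{so that}\qquad b_i\ge|g_i|^2/4.
$$

**Lemma A.1.** *The following hold for all unit anchors.*

*(i) $\mathbb E\int b_i^{-1/4}\le C$.*

*(ii) If the Gram determinant of $x_i,x_j,x_l$ is at least $1/9$, then $\mathbb E\int(b_i+b_j+b_l)^{-1}\le C$.*

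*(iii) For each $i$ and $0<\theta\le1/2$, with probability at least $0.99$,*
$$
\int(\theta+b_i)^{-1}\le C\log^{5/2}(1/\theta).
$$

*Proof.* Fix $i$ and write $x=x_i$ and $g=g_i$. Define
$$
\phi(\xi)=\sum_nx_n^2\mathrm e(2n\xi),\qquad \psi(\xi)=\sqrt{1-|\phi(\xi)|^2}.
$$
The real linear map $\delta\mapsto g(\xi)\in\mathbb R^2$ has squared singular values $(1\pm|\phi(\xi)|)/2$. Thus some one-dimensional component of $g(\xi)$ has density at most $C$, which proves (i). When $\psi(\xi)>0$, its planar density is at most $C/\psi(\xi)$. Integrating these two density bounds gives
$$
\mathbb E\frac1{\theta+|g(\xi)|^2}\le C\min\Big\{\theta^{-1/2},\frac{\log(1/\theta)}{\psi(\xi)}\Big\}. \tag{A.6}
$$

For (ii), let $Y=[x_i\ x_j\ x_l]$. Its Gram matrix has trace $3$ and determinant at least $1/9$, so $Y^\top Y\succeq\frac4{81}I$. Put $P=\Omega YY^\top\Omega^*$, where $\Omega=\operatorname{diag}(\mathrm e(n\xi))$. Then
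$$
|g_i(\xi)|^2+|g_j(\xi)|^2+|g_l(\xi)|^2=\delta^\top(\operatorname{Re}P)\delta.
$$
Since $\operatorname{Re}P=(P+\overline P)/2\succeq P/2$, this is at least $\frac2{81}\|\Pi\delta\|^2$ for a real orthogonal projection $\Pi$ of rank three. The function $\|y\|^{-2}$ is locally integrable in $\mathbb R^3$, so (ii) follows.

For (iii), observe that
$$
\psi(\xi)^2=2\sum_{n,n'}x_n^2x_{n'}^2\sin^2\frac{2\pi(n-n')\xi}d.
$$
Thus $\psi$ is even and subadditive, and $\psi(0)=0$. Let $L=C_0\sqrt{\log(1/\theta)}\ge4$, with $C_0$ chosen below, and put $U_\eta=\{\psi\le\eta\}$. Let $\eta_0>0$ be the largest $\eta$ with $\mu(U_\eta)\ge L\eta$, and let $\mathcal H$ be the subgroup generated by $U_{\eta_0}$.

Along a shortest path in the Cayley graph generated by $U_{\eta_0}$, the closed neighborhoods of every third vertex are disjoint. The diameter of this graph on $\mathcal H$ is therefore at most $3/\mu(U_{\eta_0})$. Subadditivity and the maximality of $\eta_0$ give
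$$
\psi\le3/L\ \text{ on }\mathcal H,\qquad \mu(U_\eta\setminus\mathcal H)\le L\eta\ \text{ for all }\eta>0.
$$
Apply (A.6) on $\{\psi\le\sqrt\theta\}$ and on the $O(\log(1/\theta))$ dyadic ranges of larger values. This yields
$$
\mathbb E\int_{\mathbb Z_d\setminus\mathcal H}\frac1{\theta+|g|^2}\le CL\log^2(1/\theta). \tag{A.7}
$$

It remains to treat $\mathcal H$. Let $h$ generate this cyclic group. For a small absolute constant $a>0$, the event $\mathcal E=\{|g(0)|\ge a,\ |g(h)|\ge a\}$ has probability at least $0.995$. Every $\xi\in\mathcal H$ can be written as $\xi_0+2\xi'$, with $\xi_0\in\{0,h\}$ and $\xi'\in\mathcal H$. Then
$$
g(\xi)-\phi(\xi')g(\xi_0)=\sum_n\delta_nx_n\mathrm e(n\xi_0)\big(\mathrm e(2n\xi')-\phi(\xi')\big).
$$
The squared moduli of the coefficients of the $\delta_n$ sum to $\psi(\xi')^2\le9/L^2$, and $|\phi(\xi')|\ge1/2$. For $C_0$ large enough, Hoeffding's inequality gives
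$$
\mathbb P\big(\mathcal E\cap\{|g(\xi)|<a/4\}\big)\le4e^{-ca^2L^2}\le\theta.
$$
Hence $\mathbb E\big[\mathbf 1_{\mathcal E}\int_{\mathcal H}(\theta+|g|^2)^{-1}\big]\le C$. Together with (A.7) and Markov's inequality, this proves (iii). ∎

### A.4. Nearly full load

**Proof of Theorem 3.6.** By adjusting the constants, we may assume that $\varepsilon$ is below a small absolute constant and that $M\ge\varepsilon^{-30}$. Repeat every anchor $\lfloor(1-\varepsilon)M/N\rfloor$ times. This preserves $r(X)$, and deleting the extra columns afterward cannot reduce the margin. We may therefore assume $N\ge M/4$.

Put $\Gamma=1$ if $r(X)\ge3$, and $\Gamma=\log^{5/2}(1/\varepsilon)$ otherwise.

*Step 1: Choice of the shift.* We claim that some $\Delta$ satisfies (3.4), the bound
$$
\frac1N\sum_i\int b_i^{-1/4}\le C, \tag{A.8}
$$
and, for every set $\mathcal I$ omitting at most $N/108$ anchors,
$$
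\int\Big(\varepsilon^3+\frac1N\sum_{i\in\mathcal I}b_i\Big)^{-1}\le C\Gamma. \tag{A.9}
$$
Each of (3.4) and (A.8) holds with probability at least $0.99$. It suffices to show that (A.9) holds with probability at least $0.98$.

Suppose $r(X)<3$. With probability at least $0.98$, at least half the anchors satisfy Lemma A.1(iii) with $\theta=\varepsilon^3$. Every admissible $\mathcal I$ contains at least $N/4$ of them. Convexity of $y\mapsto1/y$ gives (A.9).

Suppose $r=r(X)\ge3$. The mean Gram determinant of an ordered triple of anchors is
$$
1-3\operatorname{tr}\Sigma^2+2\operatorname{tr}\Sigma^3\ge(1-1/r)(1-2/r)\ge2/9,
$$
because $\operatorname{tr}\Sigma^3\ge(\operatorname{tr}\Sigma^2)^2$. Each determinant is at most one, so at least $N^3/9$ triples satisfy the hypothesis of Lemma A.1(ii). With probability at least $0.99$, at least $N^3/18$ triples then have $\int(b_i+b_j+b_l)^{-1}\le C$.

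At least $N^3/36$ of these triples lie in $\mathcal I^3$. The average of $b_i+b_j+b_l$ over the latter is at most $108N^{-1}\sum_{i\in\mathcal I}b_i$. Convexity again gives (A.9). Fix such a matrix $\Delta$.

*Step 2: Choice of the weights.* Let $G=\{i:Q_i\le1/\varepsilon\}$. By (3.4), $G$ omits at most $H\varepsilon^{30}N$ anchors. For $i\in G$, put $\eta_i=\varepsilon Q_i/(2H)\le1$. Brouwer's theorem on $[0,2\varepsilon^{-3}]^G$ gives a positive solution of
$$
\lambda_i=\frac{1+\eta_i}{\max\{q_i,\varepsilon^3\}}\qquad(i\in G), \tag{A.10}
$$
where $q_i$ depends on $\lambda$ through (3.3). In particular, $\Lambda\le2\varepsilon^{-3}$, and
$$
\int\nu=1-\frac1M\sum_{i\in G}\lambda_iq_i\ge1-(1-\varepsilon)(1+\varepsilon/2)\ge\frac\varepsilon2. \tag{A.11}
$$
Hölder's inequality, applied to $b_i=(b_i\nu)^{1/3}(b_i^2)^{1/3}(\nu^{-1})^{1/3}$, gives
$$
q_iQ_i(1+\Lambda)\ge1. \tag{A.12}
$$

*Step 3: The bound $1+\Lambda\le C\Gamma/\varepsilon$.* We may suppose $\Lambda\ge1$. The numbers $a_i=\lambda_i/(M\Lambda)$, for $i\in G$, sum to one. By (A.10) and (A.12), $a_i\le4Q_i/M$. Since $\Lambda\nu\le(\sum_i a_ib_i)^{-1}$, convexity, Cauchy–Schwarz, (3.4) and (A.8) give
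$$
\int(\Lambda\nu)^{1/8}\le\sum_{i\in G}a_i\int b_i^{-1/8}\le C.
$$
Thus $E=\{\Lambda\nu>C_1\}$ has measure at most $10^{-4}$ for some absolute constant $C_1\ge1$.

Let $\mathcal I$ consist of those $i\in G$ with $\lambda_i\int_Eb_i\nu\le1/2$. Since $M^{-1}\sum_{i\in G}\lambda_ib_i\nu\le1$ pointwise, we have $|G\setminus\mathcal I|\le2\cdot10^{-4}M$. Hence $\mathcal I$ omits at most $N/108$ anchors.

Every $i\in\mathcal I$ satisfies $\lambda_i\ge\Lambda/(2C_1)$. Indeed, if $q_i\ge\varepsilon^3$, then
$$
1\le\lambda_iq_i\le\frac12+\frac{C_1\lambda_i}\Lambda.
$$
If $q_i<\varepsilon^3$, then $\lambda_i\ge\varepsilon^{-3}\ge\Lambda/2$. Using also $1\ge\Lambda\varepsilon^3/2$ and $N\ge M/4$, we obtain
$$
\nu^{-1}\ge c\Lambda\Big(\varepsilon^3+\frac1N\sum_{i\in\mathcal I}b_i\Big).
$$
Now (A.9) and (A.11) give $\varepsilon/2\le C\Gamma/\Lambda$, as required.

*Step 4: Conclusion.* By (A.12) and Step 3, $q_i\ge c\varepsilon^2/\Gamma\ge\varepsilon^3$ for all $i\in G$. Thus (A.10) and (A.12) give
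$$
q_i-\frac1{\lambda_i}=\frac{q_i\eta_i}{1+\eta_i}\ge\frac{\varepsilon}{4H(1+\Lambda)}=:t.
$$
We have $c\varepsilon^2/\Gamma\le t\le(1+2\Lambda)^{-1}$. Proposition 3.5, with $\beta=H\varepsilon^{30}$, yields
$$
\sigma^2\ge c\varepsilon^2/\Gamma-C\varepsilon^{5/2}.
$$
For small $\varepsilon$, the second term is at most half the first. The theorem follows from the observation after (3.2). ∎

### A.5. Signed shifts

**Proof of Theorem 3.7.** Put $\chi=1/r(X)\ge1/M$ and $\alpha'=\alpha(1+3\chi^{1/4})$. We may assume $H\chi\le1$ and $\alpha'<1$, since otherwise the claimed bound is nonpositive for large $C$.

Take independent uniform signs $\delta_n$, and let $\bar b=N^{-1}\sum_ib_i$. Then
$$
\bar b(\xi)-1=2\sum_{n<n'}\Sigma_{nn'}\delta_n\delta_{n'}\cos\frac{2\pi(n-n')\xi}d,
$$
so $\mathbb E\int(\bar b-1)^2\le2\chi$. Fix signs satisfying both (3.4) and $\int(\bar b-1)^2\le9\chi$.

The set $G=\{i:Q_i\le\chi^{-1/2}\}$ omits at most $H\chi N$ anchors. For $i\in G$, Cauchy–Schwarz gives $\alpha\int b_i\bar b\le\alpha'$. Give these anchors the common weight
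$$
\lambda=\frac1{\sqrt{\alpha'}(1-\sqrt{\alpha'})}.
$$
Jensen's inequality for the probability measure $b_i\,d\mu$ gives
$$
q_i-\frac1\lambda\ge\frac1{1+\lambda\alpha'}-\frac1\lambda=(1-\sqrt{\alpha'})^2=:t.
$$
Since $\Lambda\le\lambda\alpha'$, we also have
$$
\frac1{1+2\Lambda}\ge\frac{1-\sqrt{\alpha'}}{1+\sqrt{\alpha'}}\ge t.
$$
Apply Proposition 3.5 with $\beta=H\chi$, and use $t\ge(1-\sqrt\alpha)^2-3\chi^{1/4}$. ∎

### A.6. Random anchors

**Lemma A.2.** *Let $s/d\to\alpha\in(0,1)$ and $\sigma>1-\sqrt\alpha$. There is $\tau>0$ such that, for all large $d$, every $d\times s$ matrix $Z$ with independent centered Gaussian entries of variances at most $1/d$ satisfies*
$$
\mathbb P(\sigma_{\min}(Z)\ge\sigma)\le e^{-\tau d^2}.
$$

*Proof.* Otherwise, along a subsequence, there are such matrices for which this probability is $e^{-o(d^2)}$. The function
$$
F(Z)=\Big(\sum_{j=1}^s(\sigma-\sigma_j(Z))_+^2\Big)^{1/2}
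$$
is $1$-Lipschitz in the Frobenius norm. Gaussian concentration gives $\mathbb P(F=0)\le e^{-d(\mathbb EF)^2/2}$ and $\operatorname{Var}F\le1/d$. Hence $\mathbb EF^2=o(d)$.

Fix $(1-\sqrt\alpha)^2<t<t'<\min\{\sigma^2,1\}$. The number $n_0$ of eigenvalues of $A=Z^\top Z$ below $t'$ satisfies $\mathbb En_0=o(d)$. For a small fixed $\eta>0$, put $z=t+\mathrm i\eta$ and $R=(A-z)^{-1}$. Let $R_0=f(A)$, where $f(y)=1/(y-t)$ for $y\ge t'$ and $f(y)=0$ otherwise. In trace norm,
$$
\frac1d\|R-R_0\|_1\le\frac\eta{(t'-t)^2}+\frac{n_0}{d\eta}. \tag{A.13}
$$

Let $y_k^\top$ be the rows of $Z$, with covariances $\Sigma_k\preceq I/d$. Put $R_k=(A-y_ky_k^\top-z)^{-1}$ and $a_k=y_k^\top R_ky_k$. The Sherman–Morrison formula gives
$$
s+z\operatorname{tr}R=\sum_{k=1}^dy_k^\top Ry_k=\sum_{k=1}^d\frac{a_k}{1+a_k}. \tag{A.14}
$$
Each summand has modulus at most $\|ZRZ^\top\|\le1+|z|/\eta$.

By independence, $\mathbb E|a_k-\operatorname{tr}(\Sigma_kR_k)|^2\le C/(d\eta^2)$. Since $R_k-R$ has rank at most one, $|\operatorname{tr}(\Sigma_k(R_k-R))|\le2/(d\eta)$. Together with (A.13), these estimates show that
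$$
|a_k-\operatorname{tr}(\Sigma_kR_0)|\le2\eta/(t'-t)^2
$$
with probability $1-o(1)$, uniformly in $k$. Moreover,
$$
0\le\operatorname{tr}(\Sigma_kR_0)\le g:=\frac1d\operatorname{tr}R_0\le\frac1{t'-t}.
$$
The function $a/(1+a)$ is Lipschitz on $\operatorname{Re}a\ge-1/2$ and increasing on $[0,\infty)$. Divide (A.14) by $d$, and take real parts and expectations. This gives
$$
\alpha\le\mathbb E\Big[\frac g{1+g}-tg\Big]+O(\eta)+o(1)\le(1-\sqrt t)^2+O(\eta)+o(1),
$$
where the constant in $O(\eta)$ depends only on $t$ and $t'$. Letting $d\to\infty$ and then $\eta\to0$ contradicts the choice of $t$. ∎

**Proof of Theorem 3.8.** Since $\mathbb E\operatorname{tr}\Sigma^2\le1/N+1/d$, the lower bound follows from Theorem 3.7.

For the upper bound, write $x_i=y_i/\|y_i\|$ with independent $y_i\sim N(0,I/d)$. Since $\log N=o(d)$, we have $\max_i|\|y_i\|-1|\to0$ in probability.

Given any shift $W$, round the moduli of the entries of $W^m/\kappa(W)$ down to multiples of $1/d$, keeping their signs. Call the result $T_m$. It has at most one nonzero entry in each row and column, and
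$$
\|T_m\|\le1,\qquad \|T_m-W^m/\kappa(W)\|\le1/d.
$$
The logarithm of the modulus of each of the $d^2$ entries being rounded is a linear function of
$$
(\log|w_0|,\dots,\log|w_{d-1}|,\log\kappa(W))\in\mathbb R^{d+1}.
$$
Thus $(T_0,\dots,T_{d-1})$ is determined by the signs of the weights and by the position of this point relative to at most $d^3$ fixed hyperplanes. There are only $e^{O(d\log d)}$ such tuples.

Fix $\sigma'>\sigma>1-\sqrt\alpha$, and put $s=\lceil N/K\rceil$. Every configuration has a block with at least $s$ anchors. If its margin exceeds $\sigma'$, then any $s$ anchors in that block satisfy
$$
\sigma_{\min}[T_{L_i}y_i]\ge(\sigma'-\sqrt s/d)\min_i\|y_i\|.
$$
Outside an event of probability $o(1)$, the right side is at least $\sigma$.

There are at most $(Nd)^se^{O(d\log d)}=e^{o(d^2)}$ choices of the $s$ indices, their depths and the rounded tuple. For each fixed choice, Lemma A.2 applies to $[T_{L_i}y_i]$. A union bound gives $\mathbb P(\sigma_K(X)>\sigma')\to0$. ∎
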